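# The Worst-Case Working Space of Hand Probing for Binary Segmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal binary segmentation of a categorical database with n conditional values and k target values can be sought by "hand probing," which grows a convex hull inside the polytope of all segmentations. This polytope is a zonotope with only O(n^(k−1)) facets. We ask how many facets the growing hull can have, and determine the exponent for every fixed k ≥ 4. For a worst-case database, initial hull, and order of probes, the search without pruning reaches n^((k−1)⌊k/2⌋−o(1)) facets. No run exceeds O(n^((k−1)⌊k/2⌋)).

The proof rests on a geometric theorem of independent interest. For any fixed polynomial curve in ℝ^k (k ≥ 4) that is not contained in a line, a zonotope with n generators can have n^(k−1−o(1)) of its vertices on the curve.

## 1 Introduction

Morimoto, Fukuda, Matsuzawa, Tokuyama, and Yoda [MFM+98] map each test on a categorical attribute to its vector of class counts, called a *stamp point*. Convex criteria such as the gini index, entropy gain, and χ² are maximized at a vertex of the convex hull Z of all stamp points. Their Probing Algorithm maintains the hull of the points found so far. It finds a new point by maximizing in the normal direction of a facet. They identify the space occupied by these facets as its main obstacle.

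### Intermediate Hull Problem

Let n be the conditional domain size and k the target domain size, which we regard as a constant. Our question is the following.

*How many facets can the maintained hull have, as a function of n?*

### A Naive Bound

It is noted in [MFM+98] that the number m of points can reach n^(k−1), and that m points can span m^⌊k/2⌋ facets. Substitution gives O(n^((k−1)⌊k/2⌋)).

One would expect this substitution to be very wasteful. The first extreme requires points spread over a (k−1)-dimensional surface, whereas the standard example for the second lies along a curve. Moreover, all the points are determined by only kn numbers, and the finished hull has O(n^(k−1)) facets. We show that the exponent is nevertheless correct.

### Related Work

The bound in terms of m is McMullen's Upper Bound Theorem [McM70], which is attained by cyclic polytopes. Large intermediate hulls for general polytopes were studied by Avis, Bremner, and Seidel [ABS97]. Bremner [Bre99] found polytopes on which every insertion order is bad. For zonotopes, we know of no published lower bound that exceeds the order of the finished hull.

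The closest geometric result is due to Rörig, Witte, and Ziegler [RWZ09], extending [BEG+95]. They show that a two-dimensional section of a zonotope can have Θ(n^(k−1)) vertices. These need not be vertices of the zonotope, so they need not be possible answers to probes.

The idea of approaching an extremal exponent through ever finer families of parallel hyperplanes comes from the long monotone paths of Balogh, Regev, Smyth, Steiger, and Szegedy [BRS+04]. We also use the classical fact that polynomials are sums of ridge functions.

### Main Results

For every fixed k ≥ 4 we prove the following.

- A zonotope with at most n generators can have n^(k−1−o(1)) vertices on any prescribed polynomial curve not contained in a line (Theorem 3.1). For instance, that many vertices can lie in one two-dimensional plane, or can span a cyclic polytope.
- With a suitable database, initial hull, and facet order, probing along facet normals builds n^((k−1)⌊k/2⌋−o(1)) facets (Theorem 4.1). For k = 4, the search holds n^(6−o(1)) facets on its way to a polytope with O(n³) facets.

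The second result concerns the basic expansion procedure, Algorithm 3.2 of [MFM+98], which leaves the facet order open. It does not cover the pruning, ordering heuristics, or memory limit that are added there.

## 2 Convex Hull Searching

### 2.1 Stamp Points and Hand Probing

We call the stamp point of a single conditional value a *generator*. A *test* T is a set of generators, and x(T) is their sum. Thus Z is the zonotope Σ_a [0, a].

A test is *optimal* for a vector Θ ≠ 0 if it maximizes ⟨Θ, x(T)⟩. Equivalently, it contains every generator with ⟨Θ, a⟩ > 0 and none with ⟨Θ, a⟩ < 0. Hand probing returns the optimal test {a : ⟨Θ, a⟩ ≥ 0}.

**Algorithm 2.1**

1. Obtain k tests by hand probing such that they and their complements have a k-dimensional hull P.
2. Choose a facet of P and probe with its outer normal. If the point returned is strictly beyond the facet, add it to P. Otherwise, invalidate the facet.
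3. Repeat step 2 while a valid facet remains.

The facet normals of Z are determined by k−1 generators. Its vertices correspond to the cells of an arrangement of n hyperplanes through the origin. Hence Z has O(n^(k−1)) facets and vertices.

The probed points and their complements are vertices of Z. By [McM70], P therefore always has O(n^((k−1)⌊k/2⌋)) facets.

### 2.2 Infinitesimals

To separate scales, we work in the ordered field obtained from ℝ by adjoining

ρ₁ ≫ π₁ ≫ ε₁ ≫ ρ₂ ≫ π₂ ≫ ε₂ ≫ ⋯ ≫ ε_J ≫ δ ≫ δ′ > 0.

Each element is smaller than every positive element of the field generated before it. Let K_j be the field generated up to ε_j. A quantity is *j-negligible* if its absolute value is below every positive element of K_j. For a finite quantity ζ, let st ζ be the real quantity infinitesimally close to it.

The elementary theory of polytopes holds over any ordered field. Vertices, facets, and a run of Algorithm 2.1 are determined by the signs of finitely many determinants of differences of stamp points. These signs, and all identities, survive when the infinitesimals are replaced by rapidly decreasing positive rationals.

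Suppose that the resulting generators are rational and that some linear functional is positive on all of them. Then an invertible linear map turns them into positive integer vectors, that is, into a database. Such a map does not affect the run.

## 3 Construction

### 3.1 Preparation

Put d = k−1 ≥ 3, and fix an integer D ≥ k. Implicit constants depend only on k and D. We identify a ∈ ℝ^k with the affine function a(θ) = ⟨(θ, 1), a⟩ on ℝ^d. The homogenization of an affine function φ is written φ(ζ, τ). Unmarked norms are maximum norms.

Let v* = (1, 2^(1/d), …, 2^((d−1)/d)). For a nonzero integer vector z, the number ⟨v*, z⟩ is a nonzero algebraic integer whose conjugates have modulus at most 2d‖z‖. Hence |⟨v*, z⟩| ≥ (2d‖z‖)^(1−d).

Choose a rational v ∈ [1,2]^d with v₁ = 1, so close to v* that half this bound holds for ‖z‖ ≤ n. Define

t(θ) = ⟨v, θ⟩,  e = e_d − v_d e₁,  h(a) = ⟨∇a, e⟩.

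Note that t(e) = 0. We call h the *height*. The affine functions

γ(s) = s·t − s²/2

form a parabola of height zero in ℝ^k.

### 3.2 Teeth

For 2 ≤ M ≤ n, let G_M = {0, …, M−1}^d and B = [−8M, 8M]^d. The values of t on G_M differ pairwise by at least g = ½(2dM)^(1−d).

**Lemma 3.1** *For every sufficiently small rational σ > 0, we can assign O(1) rational affine functions, called teeth, to each z ∈ G_M. They are grouped into d right bundles and d−1 left bundles. With m_z = z + σe₁, the following hold.*

*(a) Every tooth has the form c(⟨u, ζ⟩ − b), with c > 0, u ∈ ℤ^d, ⟨u, e⟩ > 0, and ‖u‖₁ ≤ H. Here H = O(M^(d+2)) is independent of σ. The first left bundle of z has one tooth for each u in a set U = u₀ + {0, …, D}^d independent of z.*

*(b) If ζ ∈ B and |t(ζ−z)| ≥ g/2, the right teeth of z have the sign of t(ζ−z) at ζ, and the left teeth have the opposite sign. At z, all teeth of z are negative. At m_z, the right teeth vanish and the left teeth are negative.*

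*(c) The sum of all teeth that are positive at z is γ(t(z)) + φ₀, where φ₀ is independent of z.*

*(d) Consider points ζ with ζ_d = M, ‖ζ‖ < 3M, and |t(ζ−z)| < g/2. At one such point all teeth of z are negative. For each bundle of z, there is such a point where its teeth are positive and the other teeth of z are negative.*

*(e) Suppose that all bundle sums of z are nonpositive at a real (ζ, τ) ≠ 0.*

- *If ζ_d ≥ z_d τ, then τ > 0, ζ/τ ∈ B, and |t(ζ/τ − z)| < g/2.*
- *If ζ_d = z_d τ, then also ‖ζ/τ − z‖ ≤ 1/2.*
- *If all right bundle sums vanish, then τ > 0 and ζ/τ = m_z.*

**Proof:** We define one function per bundle, weight it, and then split it into teeth.

*Shapes.* Let κ = c₁g/M for a small rational constant c₁, and let σ ≤ κ/2. Write Δ = ζ − m_z. Put q_i = 10d·Δ_(i+1) for i ≤ d−2, and q_(d−1) = −(q₁ + ⋯ + q_(d−2)). Then

ξ_i = t(Δ)/κ + q_i (i < d),  Y = Δ_d/(8M)

are affine coordinates, and the mean of the ξ_i is ξ̄ = t(Δ)/κ. Define the right and left functions by

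r_i = ξ_i + Y (i < d),  r_d = ξ̄ + 2Y,  ℓ_i = −ξ_i − 1 + 3Y/2 (i < d).

On B, all terms except ±t(Δ)/κ are O(M). For small c₁, the first assertion of (b) follows, with all absolute values at least 1. At z we have r_i = −σ/κ and ℓ_i ≤ −1/2. At m_z we have r_i = 0 and ℓ_i = −1.

If ξ ∈ [−1,0]^(d−1), then |t(Δ)| ≤ κ and |q_i| ≤ 1. Consequently,

‖ζ − z − Δ_d e‖ ≤ 1/2 and |t(ζ−z)| < g/2.  (1)

The homogenized inequalities in (e) give −τ + 3Y/2 ≤ ξ_i ≤ −Y. If Y ≥ 0, they force τ > 0. After division by τ, we have ξ ∈ [−1,0]^(d−1) and Y ≤ 2/5, so (1) gives the first two assertions of (e). If all r_i vanish, then ξ = 0 and Y = 0, which gives the third.

On the hyperplane ζ_d = M we have 1/(8M) ≤ Y ≤ 1/8. By (1), the following points satisfy (d). At each of them, every function has absolute value at least 1/(16M).

| Positive function | Point |
|---|---|
| none | all ξ_i = −1/2 |
| r_i, i < d | ξ_i = 0, the others −3/4 |
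| r_d | all ξ_i = −3Y/2 |
| ℓ_i | ξ_i = −1, the others −1/2 |

*Weights.* Let z and z⁺ be consecutive in the order given by t, and put β = t(z⁺−z) ≥ g. Let r̄ be the mean of r₁, …, r_(d−1) for z, and let ℓ̄⁺ be the mean of the left functions of z⁺. The function

E_λ = (2 − 7λ/2) r̄ + (5λ/2 − 1) r_d − λ ℓ̄⁺

has gradient v/κ. Its value at z is affine in λ, and equals −λβ/κ + O(1) for 0 ≤ λ ≤ 1. Since β/κ is large, some rational λ ∈ (0.45, 0.55) gives E_λ(z) = −β/(2κ). Then

κβE_λ = γ(t(z⁺)) − γ(t(z)).

This identity assigns positive weights to the right functions of z and the left functions of z⁺. We give weight 1 to the left functions of the first grid point and the right functions of the last.

In passing from z to z⁺, the right functions of z become positive, the left functions of z⁺ become negative, and no other sign changes. This proves (c).

*Splitting.* Let Q = 200dDM². For each unweighted function φ, choose an integer translate of {0, …, D}^d whose hull has Q∇φ in its interior. Use the same choice for all z. Write Q∇φ = Σ p_u u, with positive rationals p_u summing to 1. Then

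φ = Σ p_u φ_u, where φ_u(ζ) = φ(m_z) + ⟨u, ζ − m_z⟩/Q.

The bundle of φ consists of the functions p_u φ_u, multiplied by the weight of φ. Bundle sums are unchanged.

We have |φ_u − φ| ≤ dD‖ζ − m_z‖/Q. This is at most 1/(20M) on B, less than σ at z, and zero at m_z. All the signs above are therefore preserved. Finally, ⟨u, e⟩/Q ≥ 1/(8M) − 3D/Q > 0, and ‖u‖₁ = O(Q/κ) = O(M^(d+2)). □

### 3.3 Stages

We use grids of sizes M₁, …, M_J ≥ 2. A *node* of depth j is a string ν = (z¹, …, z^j) with z^i ∈ G_(M_i). Its position is θ_ν = Σ ε_i z^i. The root is the empty string, and the *leaves* have depth J.

Stage j has three *layers* of template functions, in the following order.

| Layer | Templates | Weight ω |
|---|---|---|
| roof | ζ_d − M_j | ρ_j |
| fences | ±ζ_i + 3ζ_d − 6M_j (i < d) | π_j |
| teeth | those of Lemma 3.1 for M_j | ε_j |

The roof and fences are negative at all z and m_z. The fences are also negative at the points of (d). Let H_j = O(M_j^(d+2)) be an integer bounding ‖u‖₁ for all templates of stage j. For j < J, choose σ_j ≤ 1/(2H_(j+1)).

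For each template φ = c(⟨u, ζ⟩ − b) of stage j, and each integer string w = (w₁, …, w_(j−1)) with |w_i| ≤ H_j M_i, we create the generator

a(θ) = ωc(⟨u, θ⟩ − Σ_(i<j) ε_i w_i − ε_j b).

Its height is a positive rational multiple of ω.

Let μ = (z¹, …, z^(j−1)). We call the generator *local* at μ if w equals the string p = (⟨u, z¹⟩, …, ⟨u, z^(j−1)⟩). There are two cases.

- A local generator satisfies a(θ_μ + ε_j ζ) = ωε_j φ(ζ).
- A nonlocal generator is positive at θ_μ exactly when w precedes p lexicographically. It has the same nonzero sign wherever |⟨u, θ − θ_μ⟩| ≤ 2ε_(j−1)/3.

For a node ν of depth j, let T_ν be the set of generators of stages at most j that are positive at θ_ν. No generator of these stages vanishes there. A j-negligible change of the point or of a generator does not change its sign. In particular, the tests of all descendants of ν agree with T_ν on these stages.

We call the tests of the leaves *special*. Their stamp points are vertices of Z.

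**Lemma 3.2** *The sizes can be chosen so that there are at most n generators and N = n^(d−o(1)) leaves.*

**Proof:** For a constant c ≥ 2, stage j has at most M₁⋯M_(j−1)·M_j^(cj) generators. Put J₀ = ⌈√(log n)⌉ and X₀ = n/J₀, and define

M_j = ⌊X_(j−1)^(1/(cj))⌋,  X_j = X_(j−1)/M_j.

Stop after J₀ stages, or just before an M_j would be less than 2. Each stage has at most n/J₀ generators.

If we stop early, then X_J ≤ 2^(cJ₀). Otherwise, the inequality X_j ≤ 2X_(j−1)^(1−1/(cj)) gives

log₂ X_J ≤ J₀ + J₀^(−1/c) log₂ n.

In both cases X_J = n^(o(1)). The number of leaves is (M₁⋯M_J)^d = (n/(J₀X_J))^d. □

### 3.4 Placing the Vertices on a Curve

The local teeth move a stamp point along the parabola, while the nonlocal generators move it away. There are far more errors of the latter kind than there are generators. We can still cancel them, because they are polynomial in the node.

**Lemma 3.3** *Let F be a function on the nodes of depth j that is a finite sum of terms*

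f(⟨u′, z¹⟩, …, ⟨u′, z^j⟩),

*where u′ ∈ ℚ^d and f is a vector polynomial of degree at most D with j-negligible coefficients. We can add j-negligible vectors to the generators from the first left bundles of stage j so that x(T_ν) changes by F(ν) plus a constant.*

**Proof:** For a fixed node, each term is a polynomial of degree at most D in u′. Lagrange interpolation on U expresses it as a rational combination of the terms with u′ replaced by u ∈ U. The coefficients do not depend on the node. We may therefore consider a single term with u′ = u ∈ U.

The generators of direction u from the first left bundles are indexed by pairs (w, z). Order these pairs lexicographically by w, and then by decreasing t(z), as I₁, I₂, ….

A node ν has the index ((⟨u, z^i⟩)_(i<j), z^j). The term is a function f(I) of this index, given by its polynomial formula for every I. By (b), T_ν contains exactly the generators whose indices precede that of ν. Add f(I_(i+1)) − f(I_i) to the i-th generator, leaving the last unchanged. The sum over T_ν telescopes to f(I) − f(I₁). □

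**Lemma 3.4** *Let f be a vector polynomial in one variable, of degree at most D, with J-negligible coefficients. After j-negligible changes to the first left bundles of each stage j, every leaf satisfies*

x(T_ν) = x₀ + γ(s_ν) + f(s_ν), *where* s_ν = t(θ_ν).

*Here x₀ is a constant, and the s_ν are distinct.*

**Proof:** Let ν = (μ, z) have depth j, and put ζ = (θ − θ_μ)/ε_j. By (c), the local generators of stage j in T_ν sum to

ε_j²[t(z)t(ζ) − t(z)²/2 + φ₀(ζ)] = γ(s_ν) − γ(s_μ) + ε_j²φ₀(ζ).

As a vector, the last term is affine in the numbers ⟨∇φ₀, z^i⟩, i < j.

The nonlocal generators from one template contribute a sum over all w preceding p. Split this sum according to the first position at which w and p differ. The number of terms is then seen to be linear in p, and the sum of each w_i is at most quadratic in p.

Thus stage j contributes γ(s_ν) − γ(s_μ) + F_j(μ). Here F₁ is constant, and for j ≥ 2 the error F_j satisfies the hypothesis of Lemma 3.3 at depth j−1. Use stage j−1 to add −F_j, for each j ≥ 2. Use stage J to add f(s_ν), which is a polynomial in the numbers ⟨v, z^i⟩. Summing over the stages gives the formula.

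The s_ν are distinct because t is injective on each grid and the scales are separated. □

These changes preserve every nonzero sign recorded above. They do not touch roofs, fences, or right teeth.

**Theorem 3.1** *Fix k ≥ 4 and a polynomial curve in ℝ^k that is not contained in a line. Some translate of a zonotope with at most n generators has n^(k−1−o(1)) vertices on the curve.*

**Proof:** Take D at least the degree of the curve. Shift the parameter so that the first two derivatives at 0 are independent. In suitable affine coordinates, the curve is γ(s) plus terms of degree at least three.

Use the basis t, 1, θ₂, …, θ_d of the affine functions. Substitute δs for s, divide the coefficient of t by δ, and divide the coefficient of 1 by δ². The curve becomes γ(s) + f(s), where the coefficients of f are J-negligible.

Apply Lemmas 3.2 and 3.4, replace the infinitesimals as in Section 2.2, and undo the affine changes. □

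## 4 Behavior of the Algorithm

Algorithm 2.1 cannot probe in directions of our choosing. We must show that facet normals suffice to find every special test while avoiding the vertices that would hide their facets. Throughout this section, the generators are those of Lemma 3.4, with f chosen so that Z is k-dimensional.

### 4.1 Good Tests and Safe Normals

**Definition 4.1** *A test T is good if, for some leaf ν, either T = T_ν, or T strictly contains T_ν on the first layer where they differ. A vector Θ is safe if all tests optimal for Θ are good.*

The weights of successive layers are separated. Hence a good test that is not special is higher than some special test by at least a positive real multiple of ε_J.

**Lemma 4.1** *Let μ have depth j−1, and let T be optimal for (θ_μ + ε_j ζ, 1), where st ζ lies in the box B of stage j. Let z be a grid point of stage j minimizing |t(st ζ − z)|, and put ν = (μ, z). Then T is good or agrees with T_ν on stages at most j. Moreover, T is good in each of the following cases:*

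*(i) st ζ_d > z_d;*

*(ii) st ζ_d = z_d and 0 < ‖st ζ − z‖ ≤ 1/2.*

**Proof:** Generators of earlier stages, and nonlocal generators of stage j, have the same signs as at θ_μ. By (b), local teeth of grid points other than z have the same signs as at θ_ν. None of the remaining generators of stage j belongs to T_ν. Hence T contains T_ν, which proves the first assertion.

Suppose that T agrees with T_ν on stages at most j. If j = J, then T is special. Otherwise, consider stage j+1. Our point differs from θ_ν by ε_j(ζ − z).

In case (i), all roofs positive at θ_ν remain positive, and the local roof becomes positive. In case (ii), nonlocal roofs and fences retain their signs, and some local fence is positive. In both cases T is good. □

Let ν have depth j < J. A test is *anchored* at ν if it agrees with the signs at θ_ν on stages at most j and on the nonlocal generators of stage j+1. Every test is anchored at the root.

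Every Θ ≠ 0 is a positive multiple of (τθ_ν + ε_(j+1)ζ, τ) for a unique (ζ, τ) of norm 1. We call (ζ, τ) the *coordinates of Θ at ν*.

**Lemma 4.2** *Suppose that the coordinates of Θ at ν satisfy st(ζ_d − M_(j+1)τ) ≥ 0. Then every test that is optimal for Θ and anchored at ν is good.*

**Proof:** Write M = M_(j+1). If the test contains the local roof or a local fence, it is good. Otherwise these generators are nonpositive at Θ, so that

st ζ_d = M st τ and |st ζ_i| ≤ 3M st τ for i < d.

Since (ζ, τ) has norm 1, we get st τ > 0. Lemma 4.1(i) now applies to ζ/τ. □

### 4.2 The Run

Let a₀ be the unique roof of stage 1. By Lemma 4.2, every Θ orthogonal to a₀ is safe.

Consider the vertices of Z on faces with such normals. They form a centrally symmetric set. They also span ℝ^k affinely: they include the ends of an edge parallel to a₀, and their projection along a₀ includes every vertex of the projection of Z. We can therefore choose k of them that, with their complements, form an initial hull. All 2k tests are good.

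Now run Algorithm 2.1, always choosing a facet whose answer is good and strictly beyond it. Pause when there is no such facet. Let 𝒮 be the family of tests found, and let P be their hull. All tests in 𝒮 are good, and every facet of P with a safe normal supports Z.

**Lemma 4.3** *Let T\* be the set of generators positive at a point θ\*. Let y be x(T\*) plus a combination, with coefficients in [0,1], of generators vanishing at θ\*. Suppose that every Θ satisfying*

⟨Θ, y⟩ > ⟨Θ, x(T)⟩ for all T ∈ 𝒮  (2)

*is safe. Then some T ∈ 𝒮 is optimal for (θ\*, 1) and has h(x(T)) ≤ h(y).*

**Proof:** We have y ∈ Z. If y were outside P, the normal of a violated facet would satisfy (2). It would then be safe, so the facet would support Z, a contradiction.

Thus y is a convex combination of stamp points from 𝒮. Since y maximizes (θ\*, 1) over Z, so do all points used in the combination. One of them has height at most h(y). □

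**Lemma 4.4** *Every special test belongs to 𝒮.*

**Proof:** We prove two statements by induction on the depth j of ν.

- **A(ν)**, for ν = (μ, z): some test in 𝒮 equals T_ν on stages at most j. Also, for each bundle of z, some test in 𝒮 equals, on these stages, T_ν together with the copy of that bundle local at μ.
- **B(ν)**, for j < J: some test in 𝒮 is anchored at ν and omits the roof local at ν.

B holds at the root, because one of two complementary tests omits a₀.

*Step 1: A(ν) implies B(ν).* Let θ\* = θ_μ + ε_j m_z. Let R₁, …, R_d be the sums of the local right bundles of z, whose members vanish at θ\*. Put

y = x(T\*) + α(R₁ + ⋯ + R_d).

Here α is a positive rational such that dα < 1 and αΣh(R_i) is less than the height of each member of these bundles.

Let Θ satisfy (2). Take its coordinates at μ, and evaluate the template bundle sums of z at their standard part. Let S be the total of the right bundle sums. Generators of later stages are j-negligible. Comparing y with the tests given by A(ν) therefore shows that S ≥ 0 and that every bundle sum is at most αS.

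It follows that S ≤ dαS. Hence S = 0, the right sums vanish, and the left sums are nonpositive. By (e), st τ > 0 and st(ζ/τ) = m_z. So Θ is safe by Lemma 4.1(ii).

Lemma 4.3 gives a test T ∈ 𝒮 that is optimal at θ\*. It contains T\*, and by the choice of α it contains no member of these right bundles. Thus it agrees with T_ν on stages at most j.

Since θ\* − θ_ν = ε_j σ_j e₁ and σ_j H_(j+1) ≤ 1/2, the test T is anchored at ν. The roof local at ν is negative at θ\*. This proves B(ν).

*Step 2: B(ν), together with A(ν) unless ν is the root, implies A for every child of ν.* Let a be the roof local at ν. Let ζ\* be any of the points given by (d) for the child, and put

θ\* = θ_ν + ε_(j+1)ζ\*,  y = x(T\*) + a/2.

Let Θ satisfy (2). The test given by B(ν) differs from T\* only in local fences and teeth of stage j+1, and in later stages. In coordinates at ν, the value of each such generator is infinitesimal compared with ρ_(j+1)ε_(j+1). Hence

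st(ζ_d − M_(j+1)τ) ≥ 0.  (3)

If ν is the root, Lemma 4.2 shows that Θ is safe.

Otherwise let ν = (μ, z), and let (ζ′, τ′) be the coordinates of Θ at μ. The same comparison, now at the scale ρ_(j+1)ε_j, gives st(ζ′_d − z_d τ′) ≥ 0. Comparison with the tests of A(ν) shows that every bundle sum of z is nonpositive at st(ζ′, τ′).

By (e) and Lemma 4.1, a test optimal for Θ is good, except possibly when st(ζ′/τ′) = z and the test agrees with T_ν on stages at most j. In that case Θ is a positive multiple of (θ, 1) with (θ − θ_ν)/ε_j infinitesimal, so the test is anchored at ν. It is then good by (3) and Lemma 4.2. Thus Θ is safe.

Lemma 4.3 gives a test in 𝒮 that is optimal at θ\* and, by its height, omits a. No other generator of stages at most j+1 vanishes at θ\*. On these stages the test therefore equals T\*. Taking each point of (d) in turn proves A for the child.

Statement A for the leaves is the assertion of the lemma. □

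### 4.3 Number of Facets

**Theorem 4.1** *Fix k ≥ 4. For every large n, there is a database with k target values and at most n conditional values that has the following properties.*

1. *Some n^(k−1−o(1)) vertices of Z span a k-dimensional cyclic polytope.*
2. *For some initial hull and some order of facets, Algorithm 2.1 reaches a hull with n^((k−1)⌊k/2⌋−o(1)) facets.*

*No run on a database of these dimensions exceeds O(n^((k−1)⌊k/2⌋)) facets.*

**Proof:** The upper bound was shown in Section 2.1. For the lower bounds, take D = k. Choose f in Lemma 3.4 so that, in the basis t, 1, θ₂, …, θ_d,

x(T_ν) − x₀ = (s, −s²/2, δs³, …, δs^(k−1), δ′s^k), where s = s_ν.

This is an invertible linear image of the moment curve, so the N special points span a cyclic polytope. The last coordinate is the height.

Choose ⌊k/2⌋ disjoint pairs of consecutive values among the s_ν. If k is odd, leave the smallest value out of the pairs and add it as a single value. Let p be the monic polynomial with these k roots. It is positive at every other s_ν.

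There is an affine functional Λ with Λ(x(T_ν)) = p(s_ν) for every leaf. It has the form

Λ(x) = h(x − x₀)/δ′ + Λ₀(x − x₀),

where the coefficients of Λ₀ lie in K_J(δ).

For a good test T that is not special, h(x(T) − x₀) is at least a positive real multiple of ε_J, and all coordinates of x(T) − x₀ are finite. The first term therefore dominates, and Λ(x(T)) > 0.

Every test in 𝒮 is good, and by Lemma 4.4 every special test is in 𝒮. Thus Λ = 0 defines a facet of P whose vertices are exactly the k chosen points. The number of choices is

C(N − ⌈k/2⌉, ⌊k/2⌋) = n^((k−1)⌊k/2⌋−o(1)).

All real constants in this construction are rational, and h is positive on every generator. Section 2.2 converts the construction into a database with the same run. □

## 5 Concluding Remarks

The zonotope structure of stamp points keeps the finished hull small, but it does not lower the worst-case exponent of the intermediate hull. Indeed, since subsets of the moment curve span cyclic polytopes, McMullen's bound is attained exactly by m hull vertices for every m from k+1 up to n^(k−1−o(1)).

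Our databases have very many records, and we have not estimated their number. Some excess over n is unavoidable. A k-dimensional lattice polytope of volume V has O(V^((k−1)/(k+1))) faces [BL98]. For a relation R, every intermediate hull therefore has O(|R|^(k(k−1)/(k+1))) facets. In particular, the growth shown here cannot occur when |R| = O(n).

Two questions remain. We do not know whether the o(1) in the exponent can be removed. Nor do we know whether some efficient rule for ordering facets always keeps the hull near O(n^(k−1)) facets.

## References

[ABS97] D. Avis, D. Bremner, and R. Seidel. How good are convex hull algorithms? *Computational Geometry*, 7:265–301, 1997.

[BEG+95] M. Bern, D. Eppstein, L. Guibas, J. Hershberger, S. Suri, and J. Wolter. The centroid of points with approximate weights. In *Proc. ESA*, pages 460–472, 1995.

[BL98] I. Bárány and D. Larman. The convex hull of the integer points in a large ball. *Mathematische Annalen*, 312, 1998.

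[Bre99] D. Bremner. Incremental convex hull algorithms are not output sensitive. *Discrete & Computational Geometry*, 21, 1999.

[BRS+04] J. Balogh, O. Regev, C. Smyth, W. Steiger, and M. Szegedy. Long monotone paths in line arrangements. *Discrete & Computational Geometry*, 32, 2004.

[McM70] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

[MFM+98] Y. Morimoto, T. Fukuda, H. Matsuzawa, T. Tokuyama, and K. Yoda. Algorithms for mining association rules for binary segmentations of huge categorical databases. In *Proc. VLDB*, 1998.

[RWZ09] T. Rörig, N. Witte, and G. M. Ziegler. Zonotopes with large 2D-cuts. *Discrete & Computational Geometry*, 42, 2009. arXiv:0710.3116.
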